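\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,titlesec}
\usepackage[round]{natbib}
\titleformat{\section}{\centering\normalfont\scshape}{\thesection}{1em}{}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Bias}{\operatorname{Bias}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tsls}{\hat\beta^{\textnormal{2SLS}}}

\title{\Large Bias Dominance in Instrumental Variable Estimation\\ beyond Normality: A Threshold at Three Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Normal errors, first-stage shrinkage dominates two-stage least squares (2SLS) in bias. I ask how far this extends to iid first-stage errors of unknown distribution, keeping the linear Normal model for the structural error given the first-stage error. Consider uniformly bounded densities in a neighborhood of the Normal that controls moments up to order $q\geq 2$. For at least three instruments, and designs that have positive leverages and can be split into four folds, 2SLS is dominated on some such neighborhood if and only if $q\geq 3$. For $q\geq 3$ I give an explicit split-sample shrinkage estimator. For $q<3$, every estimator whose absolute bias is at most a constant multiple of that of 2SLS has exactly the bias of 2SLS. The same impossibility holds for every $q$ if either the uniform density bound or the linear control function is given up.
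\end{abstract}

\section*{Introduction}

For Normal errors and at least four instruments, \citet{spiess} constructs a control-function estimator with a James--Stein first stage that dominates two-stage least squares (2SLS) in exact bias, however weak the instruments are. I study whether any estimator can offer this guarantee when the error distribution is unknown. I keep the conditional model for the structural error, so that the control function is linear, and let the density of the first-stage error vary.

The original estimator does not offer it: with group dummies of unequal size as instruments, an arbitrarily small amount of skewness breaks its dominance. I therefore propose a version that computes its ingredients on four separate folds. For the same tuning constants as in the Normal theory, it dominates 2SLS over all uniformly bounded densities that are close enough to the Normal in a distance that controls third moments. With sufficiently many instruments, closeness to the Normal can be replaced by bounds on the standardized density and third moment.

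My main result is a matching lower bound, which applies to all estimators and to every design with at least three instruments and positive leverages. If the distance controls only $q<3$ moments, then no estimator dominates 2SLS on any neighborhood of the Normal. An estimator that changes the bias at even one parameter value has an unbounded ratio of its bias to that of 2SLS. To see where the number three comes from, let $t$ be the length of the first-stage signal. The bias of 2SLS is ordinarily of order $t^{-2}$. One outlier of size $t$, whose probability may be nearly $t^{-q}$, can cancel the signal and produce an error of order $t$. For $q<3$ this reverses the sign of the bias. A competitor must then be unbiased on an entire hypersurface of error distributions, and I show that this leaves it no freedom.

The exact improvements on 2SLS that I know of are confined to Normal models. Besides \citet{spiess}, they include unbiased estimation under a known first-stage sign \citep{aa} and, most recently, dominance in squared error \citep{am}, both for known covariance. The closest impossibility result is that of \citet{hp}, which excludes unbiasedness but not a uniform reduction of bias. For non-Normal errors, \citet{knight} studies the moments of 2SLS and \citet{lp} extend the approximations of \citet{nagar}; neither compares estimators uniformly in instrument strength. \citet{fathi} relax Normality for James--Stein shrinkage under quadratic loss. The use of sample splitting against instrumental variable bias is due to \citet{ak}.

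Section~\ref{sect:setup} describes the model. Section~\ref{sect:est} constructs the estimator and proves dominance. Section~\ref{sect:lower} proves the lower bound.

\section{Two-Stage Setup with Non-Normal Noise}\label{sect:setup}

I condition on a matrix $w$ of controls, which includes the constant, and on $\ell\geq 3$ instruments $z$, where $(w,z)$ has $n$ rows and full column rank. Let $P$ project onto the span of the instruments residualized on $w$. Let $Q$, of rank $s\geq 1$, project onto the orthogonal complement of $(w,z)$. I call the $P_{ii}$ leverages. The model is
\begin{equation}\label{eq:model}
Y=X\beta+w\gamma+U,\qquad X=\mu+w\gamma_X+V,\qquad \mu\in\operatorname{range}(P),
\end{equation}
with iid pairs $(U_i,V_i)$. Unless stated otherwise,
\begin{equation}\label{eq:cf}
U_i\mid V_i\sim\N(\delta V_i,\omega^2),\qquad \delta\in\R,\ \omega>0.
\end{equation}
Normal $V_i$ gives the model of \citet{spiess}. I do not center the errors, since the constant absorbs their means. An estimator is any measurable function of $(X,Y)$ with a finite mean throughout the model. It \emph{dominates} 2SLS if its absolute bias is never larger and is somewhere smaller.

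For $q\geq 2$, let $\D_q$ be the set of bounded densities with finite $q$th absolute moment. With $\phi$ the standard Normal density, put
\[
d_q(f)=\int(1+|v|^q)\,|f(v)-\phi(v)|\,dv .
\]
I consider two models, in which $\beta,\gamma,\gamma_X,\mu,\delta,\omega$ are unrestricted:
\begin{itemize}
\item $\M_q(\varepsilon)$: for some $\tau>0$, the density $f$ of $V_i/\tau$ satisfies $\|f\|_\infty<1$ and $d_q(f)<\varepsilon$.
\item $\mathcal L(L)$: after standardizing $V_i$ to mean zero and variance one, its density and third absolute moment are at most $L$.
\end{itemize}

Write $M=PX=\mu+PV$ and $t=\|\mu\|$, and let $e_i$ be the coordinate vectors. The letters $c,C$ denote positive constants that may change between lines. Since $P\1=0$, the vectors $Pe_j$ with $j\neq i$ span the range of $P$. If the errors have a bounded density $f$, then $M$ therefore has a bounded density on that range given $V_i$. Hence
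\begin{equation}\label{eq:inv}
\E\big[\|M\|^{-a}\mid V_i\big]\leq C\qquad(0<a<\ell),
\end{equation}
where $C$ depends only on $P$, $a$ and a bound on $f$. In particular, $\tsls=\beta+M'U/\|M\|^2$ is integrable whenever $U_i$ is. Under \eqref{eq:cf} its bias is $\delta B(f,\mu)$, where
\[
B(f,\mu)=\E[b_\mu(V)],\qquad b_\mu(V)=1-\frac{\mu'M}{\|M\|^2}.
\]
I also write $m(f,\mu)=\E\|M\|^{-2}$. For Normal errors, Stein's identity and the Poisson representation of the non-central $\chi^2$ distribution \citep{js} give
\begin{equation}\label{eq:normal}
B(\phi,\mu)=(\ell-2)m_0(t),\qquad
m(\phi,\mu)=m_0(t)=\frac12\int_0^1x^{\ell/2-2}e^{-t^2(1-x)/2}\,dx .
\end{equation}
Thus $B(\phi,\mu)\in(0,1)$ for $\mu\neq0$, and $1/(t^2+\ell)\leq m_0(t)\leq C/(1+t^2)$.

Finally, write $\mu=tu$ with $u$ a unit vector in the range of $P$, and let $\xi=u'V$ and $R=\|(P-uu')V\|$. Then $\E\xi=0$ and
\begin{equation}\label{eq:polar}
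\|M\|^2=(t+\xi)^2+R^2,\qquad b_\mu(V)=\frac{R^2+\xi(t+\xi)}{\|M\|^2}.
\end{equation}

\section{Split-Sample Shrinkage Estimator}\label{sect:est}

Solving the second-stage regression of \citet{spiess}, with his tuning constant written as $\lambda/s$, gives
\begin{equation}\label{eq:spiess}
\hat\beta^{\textnormal{S}}_\lambda=\tsls+\frac{\lambda}{s}\,
\frac{(X'QX)(X'PY)-(X'QY)(X'PX)}{(X'PX)^2}.
\end{equation}
His theorem gives dominance under Normality for $\ell\geq4$ and $0<\lambda<2(\ell-2)$. This can fail arbitrarily close to Normality.

\begin{prop}[Fragility under skewness]\label{prop:fragile}
Let the constant be the only control, let $\ell\geq4$, and suppose that $Pd\neq0$ for $d=(P_{11},\dots,P_{nn})'$. For all $\lambda>0$, $q\geq2$ and $\varepsilon>0$, the absolute bias of $\hat\beta^{\textnormal{S}}_\lambda$ exceeds that of 2SLS somewhere in $\M_q(\varepsilon)$.
\end{prop}

The condition on $d$ holds for group dummies unless all groups have the same size.

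\begin{proof}
Take $f=(1+\eta\chi)\phi$, with $\chi$ bounded, continuous and odd, and $\eta>0$ small. The bias of \eqref{eq:spiess} is
\[
\delta\Big(B(f,\mu)-\frac\lambda s\,\mu'h(f,\mu)\Big),\qquad
h(f,\mu)=\E\bigg[\frac{\|QV\|^2M}{\|M\|^4}\bigg].
\]
Both $B$ and $h$ are continuous in $\mu$, by dominated convergence in the variable $\mu+V$, and $B(f,0)=1$. If $h(f,0)\neq0$, then taking $\mu$ to be a small negative multiple of $h(f,0)$ proves the claim.

Now $h(f,0)$ is a polynomial in $\eta$ with linear coefficient
\[
\sum_i\E_\phi\big[\chi(V_i)\|QV\|^2PV/\|PV\|^4\big].
\]
I evaluate this at the Hermite polynomial $\chi(v)=v^3-3v$. Write $V_i=P_{ii}^{1/2}N_1+Q_{ii}^{1/2}N_2+n^{-1/2}N_3$, with independent standard Normal coordinates $N_1,N_2,N_3$ along $Pe_i,Qe_i,\1$. By symmetry, only the terms $P_{ii}^{3/2}(N_1^3-3N_1)$ and $3P_{ii}^{1/2}Q_{ii}N_1(N_2^2-1)$ of the Hermite expansion of $\chi(V_i)$ contribute, and only in the direction $Pe_i$. We have
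\[
\E\frac{N_1^4}{\|PV\|^4}=\frac3{\ell(\ell+2)},\quad
\E\frac{N_1^2}{\|PV\|^4}=\frac1{\ell(\ell-2)},\quad
\E\big[\|QV\|^2(N_2^2-1)\big]=2.
\]
Since $Q_{ii}=1-1/n-P_{ii}$ and $P\1=0$, the coefficient is
\[
\sum_i\Big(\frac{6Q_{ii}}{\ell(\ell-2)}-\frac{12sP_{ii}}{\ell(\ell^2-4)}\Big)Pe_i
=-\Big(\frac6{\ell(\ell-2)}+\frac{12s}{\ell(\ell^2-4)}\Big)Pd\neq0.
\]
It remains non-zero when $\chi$ is clipped symmetrically at a high level. Then $h(f,0)\neq 0$ for all small $\eta>0$.
\end{proof}

Under skewness the correction in \eqref{eq:spiess} thus has a mean that is linear in $\mu$ near zero. Independence removes this term. Call the design \emph{splittable} if there are four disjoint folds of observations whose own projections $P_j,Q_j$, padded with zeros to size $n\times n$, satisfy
\[
\operatorname{rank}P_1=\operatorname{rank}P_2=\operatorname{rank}P_3=\ell,\qquad s_4=\operatorname{rank}Q_4\geq1.
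\]
Group dummies with a constant and at least five observations per group are an example. The rank condition gives $ct\leq t_j\leq t$ for $t_j=\|P_j\mu\|$ and $j\leq3$, so
\[
\Lambda=\max_{\mu\neq0}\frac{t^2t_1^2}{t_2^2t_3^2}
\]
is a finite, known function of the design. If the sample consists of four copies of one design, then $t_j=t/2$ and $\Lambda=4$. I propose
\begin{equation}\label{eq:new}
\hat\beta_\lambda=\tsls+\frac{\lambda}{\Lambda s_4}\,
\frac{(X'Q_4X)(X'P_1Y)-(X'Q_4Y)(X'P_1X)}{(X'P_2X)(X'P_3X)}.
\end{equation}
The first term uses the full sample. As with \eqref{eq:spiess}, replacing $Y$ by $Y+aX$ adds $a$ to the estimate.

\begin{lem}[Exact bias]\label{lem:bias}
If $f\in\D_2$ has variance $\tau^2$, then $\hat\beta_\lambda$ has bias $\delta\,(B(f,\mu)-\lambda D(f,\mu))$, where
\[
D(f,\mu)=\frac{\tau^2t_1^2}{\Lambda}\,\E\|P_2X\|^{-2}\,\E\|P_3X\|^{-2}.
\]
\end{lem}

\begin{proof}
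Each term of the correction is a product of four independent factors, which are integrable by \eqref{eq:inv} and the existence of second moments. Since $\E[Y\mid X]=(\beta+\delta)X-\delta\mu+w(\gamma-\delta\gamma_X)$ and $Q_4\mu=0$, the numerator has conditional mean $-\delta(X'Q_4X)(X'P_1\mu)$. The last two factors have means $s_4\tau^2$ and $t_1^2$.
\end{proof}

\begin{thm}[Bias dominance with three moments]\label{thm:dom}
Let the design be splittable. In cases (a) and (b),
\[
|\Bias\hat\beta_\lambda|<|\Bias\tsls|
\]
whenever $\delta\neq0$ and $\mu\neq0$, with equality otherwise.
\begin{enumerate}[label=(\alph*)]
\item The model is $\M_3(\varepsilon)$. Either $\ell\geq4$ and $0<\lambda<2(\ell-2)$, or $\ell=3$ and $\lambda>0$ is small enough for the design. The radius $\varepsilon>0$ is small enough, depending on the design and on $\lambda$.
\item The model is $\mathcal L(L)$, $0<\lambda\leq a\ell$ for some $a<2$, and $\ell\geq\ell_0(L,a)$. The threshold $\ell_0$ does not depend on $n$ or on the design.
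\end{enumerate}
Moreover, if the folds are four copies of one design and exhaust the sample, then $\Bias\hat\beta_{\ell-2}/\Bias\tsls\to0$ as $\|\mu\|\to\infty$, for each fixed $f\in\D_3$ and $\delta\neq0$.
\end{thm}

The proof uses \eqref{eq:cf} only through $\E[U_i\mid V_i]=\delta V_i$ and $\E U_i^2<\infty$, so neither error needs to be Normal for this theorem. It rests on two approximations that are uniform in instrument strength. Both hold for any rank-$\ell$ projection with $P\1=0$, and hence also for $P_2$ and $P_3$.

\begin{lem}[Fixed design]\label{lem:fixed}
If $\|f_k\|_\infty\leq1$ and $d_3(f_k)\to0$, then
\[
\sup_\mu\,(1+t^2)\big(|B(f_k,\mu)-B(\phi,\mu)|+|m(f_k,\mu)-m_0(t)|\big)\to0.
\]
If $f\in\D_3$ has variance $\tau^2$, then $t^2B(f,\mu)\to(\ell-2)\tau^2$ and $t^2m(f,\mu)\to1$ as $t\to\infty$.
\end{lem}

\begin{proof}
Let $\zeta=\xi+\mathrm iR$, so that $\|M\|=|t+\zeta|$ and $b_\mu=\re[\zeta/(t+\zeta)]$. Subtracting the mean-zero variable $\xi/t$ gives
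\[
t^2B=-\E\re\frac{t\zeta^2}{t+\zeta}.
\]
Since $t\leq\|M\|+|\zeta|$,
\[
\Big|\frac{t\zeta^2}{t+\zeta}\Big|\leq|\zeta|^2+\frac{|\zeta|^3}{\|M\|},\qquad
\frac{t^2}{\|M\|^2}\leq2+\frac{2|\zeta|^2}{\|M\|^2}.
\]
For $t\leq1$ we can use $|b_\mu|\leq1+1/\|M\|$ instead. Thus $(1+t^2)B$ and $(1+t^2)m$ are expectations of functions of $V$ that do not depend on $f$ and are bounded by $CW(1+\|M\|^{-2})$, where $W=1+\sum_i|V_i|^3$.

For $r\leq1$, the event $\|M\|<r$ contributes at most $Cr^{1/2}\E[W\|M\|^{-5/2}]\leq Cr^{1/2}$ by \eqref{eq:inv}, uniformly in $\mu$ and $k$. On its complement, the expectations under $f_k$ and $\phi$ differ by at most $Cr^{-2}\int W|f_k^{\otimes n}-\phi^{\otimes n}|$, which tends to zero. Letting $k\to\infty$ and then $r\to0$ proves the first claim.

For the second, pass to a subsequence along which $u$ converges. The integrands of $t^2B$ and $t^2m$ tend to $R^2-\xi^2$ and $1$. The same truncation permits dominated convergence, and $\E[R^2-\xi^2]=(\ell-2)\tau^2$.
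\end{proof}

\begin{lem}[Many instruments]\label{lem:many}
Fix $L$. Along any sequence of designs, vectors $\mu$ and standardized densities $f$ from $\mathcal L(L)$ with $\ell\to\infty$,
\[
\liminf\frac{t^2+\ell}{\ell}B(f,\mu)\geq1,\qquad (t^2+\ell)\,m(f,\mu)\to1.
\]
\end{lem}

\begin{proof}
Constants $C$ depend only on $L$. Write
\[
V'PV-\ell=\sum_iP_{ii}(V_i^2-1)+\sum_{i\neq j}P_{ij}V_iV_j.
\]
The second sum has mean zero and variance at most $2\ell$. For independent centered $A_i$, $\E|\sum A_i|^{3/2}\leq2\sum\E|A_i|^{3/2}$ \citep{vbe}, so the first sum has absolute moment of order $3/2$ at most $2\ell(L+1)$. As $\E\xi^2=1$,
\begin{equation}\label{eq:lln}
R^2/\ell\to1\quad\text{and}\quad\|M\|^2/(t^2+\ell)\to1\quad\text{in probability}.
\end{equation}

By \citet[Theorem 1.1]{rv}, if $V$ has independent coordinates with densities at most $L$, its orthogonal projection $\Pi V$ onto any $k$-dimensional subspace has density at most $(C_0L)^k$, with $C_0$ absolute. Thus $\Pr(\|\Pi V\|\leq r)\leq(Cr/\sqrt k)^k$. Take the subspace of the range of $P$ orthogonal to $u$ and $e_i$. Then $k\geq\ell-2$, $R\geq\|\Pi V\|$, and $\Pi V$ is independent of $V_i$. For $\ell\geq12$ this gives
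\[
\E[R^{-a}\mid V_i]\leq C\ell^{-a/2}\qquad(0<a\leq8).
\]
Next, $\xi^2=\sum_iu_i^2V_i^2+N$, where $N=\sum_{i\neq j}u_iu_jV_iV_j$ has $\E N^2\leq2$. By Jensen's inequality, $|\xi|^3\leq\sqrt2\,(\sum_iu_i^2|V_i|^3+|N|^{3/2})$. Condition on $V_i$ in the first part, and use $\E[|N|^{3/2}R^{-a}]\leq(\E N^2)^{3/4}(\E R^{-4a})^{1/4}$ in the second, to obtain
\begin{equation}\label{eq:joint}
\E\big[(1+|\xi|^3)R^{-a}\big]\leq C\ell^{-a/2}\qquad(a=1,2).
\end{equation}

We have $(t^2+\ell)/\|M\|^2\leq2+2\xi^2/R^2+\ell/R^2$. The middle term tends to zero in $L^1$ and the last is bounded in $L^2$. The left side is therefore uniformly integrable, and \eqref{eq:lln} gives the claim about $m$.

Let $H=\E[R^2/\|M\|^2]$. By \eqref{eq:lln} and Fatou's lemma, $\liminf(t^2+\ell)H/\ell\geq1$. When $t^2\leq\ell$, \eqref{eq:polar} and \eqref{eq:joint} give $B\geq H-\E[|\xi|/R]\geq H-C\ell^{-1/2}$, which suffices. When $t^2>\ell$, use
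\[
b_\mu-\frac\xi t=\frac{R^2}{\|M\|^2}\Big(1-\frac\xi t\Big)-\frac{\xi^2(t+\xi)}{t\|M\|^2}.
\]
For $\kappa\in(0,1)$ we have $\xi/t\leq\kappa+\xi^2/(4\kappa t^2)$. Also $t/\|M\|\leq1+|\xi|/R$. Hence
\[
B\geq(1-\kappa)H-\frac1{t^2}\Big(\frac1{4\kappa}+1+\E\frac{|\xi|^3}R\Big).
\]
Multiply by $(t^2+\ell)/\ell\leq2t^2/\ell$, and let $\ell\to\infty$ and then $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dom}]
By Lemma~\ref{lem:bias}, $D=0$ at $\mu=0$ and $D>0$ elsewhere. It suffices to show $\lambda D<2B$ for $\mu\neq0$. Both sides are unchanged when $V$ and $\mu$ are rescaled together, so I fix the scale at one.

(a) For $\ell\geq4$, \eqref{eq:normal} gives
\[
t^2m_0(t)=\int_0^{t^2/2}(1-2y/t^2)^{\ell/2-2}e^{-y}\,dy,
\]
which increases in $t$ and is at most one. Therefore $m_0(t_2)\leq t^2m_0(t)/t_2^2$ and $m_0(t_3)\leq1/t_3^2$, so that $D(\phi,\mu)\leq m_0(t)$. For $\ell=3$, the bounds after \eqref{eq:normal} give $D(\phi,\mu)\leq Cm_0(t)$. For the stated $\lambda$ we get, in both cases,
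\[
\inf_\mu\,(1+t^2)\big(2B(\phi,\mu)-\lambda D(\phi,\mu)\big)>0.
\]
Now $(1+t^2)t_1^2\leq C(1+t_2^2)(1+t_3^2)$, and the variance of $f$ tends to one as $d_3(f)\to0$. Lemma~\ref{lem:fixed}, applied to $P$, $P_2$ and $P_3$, shows that the infimum stays positive for all $f$ with $\|f\|_\infty<1$ and $d_3(f)$ small enough.

(b) Choose $\kappa>0$ with $a(1+\kappa)^2<2(1-\kappa)$. By Lemma~\ref{lem:many}, for $\ell\geq\ell_0(L,a)$,
\[
B\geq\frac{(1-\kappa)\ell}{t^2+\ell},\qquad
\E\|P_jX\|^{-2}\leq\frac{1+\kappa}{t_j^2+\ell}\leq\frac{t^2}{t_j^2}\,\frac{1+\kappa}{t^2+\ell}\quad(j=2,3).
\]
Hence $D\leq(1+\kappa)^2/(t^2+\ell)$ and $\lambda D<2B$.

For four copies of one design, Lemma~\ref{lem:fixed} gives $t^2D\to\tau^2$ and $t^2B\to(\ell-2)\tau^2$, which is the last claim.
\end{proof}

\section{Limits to Bias Dominance}\label{sect:lower}

Theorem~\ref{thm:dom}(a) restricts the third moment, the height of the density, and the shape of the control function. None of the three restrictions can be removed, whichever estimator is used.

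\begin{thm}[Lower bound for all estimators]\label{thm:lower}
Let $\ell\geq3$, $P_{ii}>0$ for all $i$, and $\varepsilon>0$. Let $\M$ be one of the following models:
\begin{enumerate}[label=(\alph*)]
\item $\M_q(\varepsilon)$ with $2\leq q<3$;
\item $\M_q(\varepsilon)$ with any $q\geq2$, and with $\|f\|_\infty<1$ weakened to $\|f\|_\infty<\infty$;
\item for any $q\geq2$, model \eqref{eq:model} without \eqref{eq:cf}, where for some $\tau>0$ the pair $(U_i,V_i/\tau)$ has a density $h$ whose second marginal $f$ has $\|f\|_\infty<1$, and $\int(1+\|x\|^q)|h-h_0|\,dx<\varepsilon$ for some centered Normal density $h_0$ with second marginal $\phi$.
\end{enumerate}
If an estimator $T$ and a constant $C_T$ satisfy
\begin{equation}\label{eq:hyp}
|\Bias T|\leq C_T\,|\Bias\tsls|\quad\text{throughout }\M,
\end{equation}
then $\Bias T=\Bias\tsls$ throughout $\M$.
\end{thm}

Since $\M_q(\varepsilon)\subseteq\M_3(2\varepsilon)$ for $q\geq3$, the two theorems give a sharp threshold.

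\begin{cor}[Threshold at three moments]
Let $\ell\geq3$ and $q\geq2$, and let the design be splittable with positive leverages. Then 2SLS is dominated in bias on $\M_q(\varepsilon)$ for some $\varepsilon>0$ if and only if $q\geq3$.
\end{cor}

The proof starts from the observation, which goes back to \citet{halmos}, that an expectation under iid sampling from a finite mixture is a form (a homogeneous polynomial) of degree $n$ in the mixture weights. I first show that the bias form of 2SLS does not factor.

A \emph{selection matrix} is an $n\times n$ matrix of zeros and ones with a single one in each row. Call $\mu$ \emph{generic} if all its coordinates are non-zero and, for each selection matrix $S$, $PS\mu=\mu$ implies $PSP=P$. With positive leverages, this excludes only finitely many proper subspaces of the range of $P$.

\begin{lem}[Irreducibility]\label{lem:irr}
For generic $\mu$ there are uniform densities $g_1,\dots,g_{2n}$ on bounded intervals such that the form $p\mapsto\int b_\mu\,(\sum_jp_jg_j)^{\otimes n}$ is non-zero and irreducible over $\R$.
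\end{lem}

\begin{proof}
The forms of degree $n$ that are products of two forms of positive degree make up a closed set, as one sees by normalizing the factors. Irreducibility is therefore an open condition. It suffices to use point masses such that $M\neq0$ for every possible sample: spreading them over short intervals then changes the coefficients arbitrarily little.

For $a,\tilde a\in\ker P$ and small $r>0$, put weights $p_i$ and $\tilde p_i$ on the $i$th coordinates of
\[
x=-\mu+a+r\mu,\qquad \tilde x=-\mu+\tilde a+2r\mu.
\]
A sample from these $2n$ labeled atoms is $v=S_1x+S_2\tilde x$, where $S_1,S_2$ are zero-one matrices and $S=S_1+S_2$ is a selection matrix. At $r=0$,
\[
M=\mu-PS\mu+PS_1a+PS_2\tilde a .
\]
Choose $(a,\tilde a)$ outside finitely many proper affine subspaces, so that this expression vanishes only when it vanishes identically in $(a,\tilde a)$. Call such a sample singular. For every other sample, $b_\mu(v)$ stays bounded as $r\to0$.

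For a singular sample, $PS\mu=\mu$ and $PS_1(\I-P)=PS_2(\I-P)=0$. As $\mu$ is generic, $PS=PSP=P$. No column of $P$ is zero, so no column of $S$ is zero, and $S$ is a permutation. Thus $S_1=S\I_J$, where $\I_J$ is the diagonal indicator of some set $J$. The identity $P\I_J(\I-P)=0$ says that $\I_J$ commutes with $P$. Conversely, every permutation with $PS=P$, together with every such $J$, gives a singular sample. For this sample $M=r(2\I-\I_J)\mu\neq 0$, and
\[
b_\mu(v)=1-\frac{\rho(y_J)}r,\qquad \rho(y)=\frac{2-y}{4-3y},\qquad y_J=\frac{\|\I_J\mu\|^2}{\|\mu\|^2}.
\]
After multiplication by $-r$, the bias form therefore converges to a positive multiple of
\[
\Phi=\sum_{J:\,\I_JP=P\I_J}\rho(y_J)\prod_{i\in J}p_i\prod_{i\notin J}\tilde p_i.
\]
It remains to show that $\Phi$ is irreducible. Note that the empty and the full set both appear in the sum.

Suppose $\Phi=\Phi_1\Phi_2$ with non-constant factors. As $\Phi$ has degree one in each variable, the factors involve disjoint variables, and no terms cancel in their product. No monomial of $\Phi$ contains both $p_i$ and $\tilde p_i$, so these two variables belong to the same factor. The factors thus split the indices into non-empty sets $J$ and $J^c$. Comparing the coefficients of the monomials indexed by the empty set, the full set, $J$ and $J^c$ gives
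\[
\rho(y_J)\rho(1-y_J)=\rho(0)\rho(1)=\tfrac12 .
\]
But $y_J\in(0,1)$, and on that interval $\rho(y)\rho(1-y)=\frac{2+y(1-y)}{4+9y(1-y)}<\frac12$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $G_{\delta,\omega,g}$ for the law of $(U_i,V_i)$ under \eqref{eq:cf} when $V_i$ has density $g$. In cases (a) and (b), both biases vanish at $\delta=0$ by \eqref{eq:hyp}. For $\delta\neq0$ and $\omega>0$, let $\G=\{G_{\delta,\omega,g}:g\in\D_q\}$. In case (c), let $\G$ consist of all bivariate densities with finite $q$th moments and bounded second marginal.

Let $\G^\circ\subset\G$ be the convex subset that satisfies the inequalities defining $\M$ with $\tau=1$ and, in case (c), with $h_0$ standard Normal. It contains a Normal law $F$, and for each $G\in\G$ it contains $(1-\eta)F+\eta G$ for small $\eta>0$. Hence $T$ is integrable under every $G\in\G$. So is 2SLS, by \eqref{eq:inv}. I show that their biases agree on all of $\G$.

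\medskip\noindent\emph{Step 1: The bias of 2SLS changes sign.}
I claim that there are $F_+,F_-\in\G^\circ$ and a non-empty open set $O$ of generic $\mu$ on which the bias of 2SLS has opposite signs under $F_+$ and $F_-$.

In case (c), take $F_\pm=(1-\eta)G_{0,1,\phi}+\eta G_{\pm1,1,\phi}$ with small $\eta$. Then $\E[U_i\mid V_i]=\pm\eta V_i$, and the biases are $\pm\eta B(\phi,\mu)$.

In the other cases, $B(\phi,\cdot)>0$, so by continuity in $\mu$ it suffices to find a permitted finite Normal mixture $f$ and one $\mu$ with $B(f,\mu)<0$. The set $O$ then does not depend on the remaining parameters. For $x$ in the range of $P$, let $\psi(x)=\E_\phi[(x+PV)/\|x+PV\|^2]$. By \eqref{eq:normal},
\[
\|\psi(x)\|\leq\frac C{1+\|x\|},\qquad x'\psi(x)=1-B(\phi,x)>0\quad(x\neq0).
\]

In case (a), let $K$ be large and put
\[
\eta=K^{-(q+3)/2},\qquad f=(1-\eta)\phi+\eta\,\phi(\cdot+K),\qquad \mu=(K+1)Pe_1.
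\]
Then $\|f\|_\infty<1$ and $d_q(f)=O(\eta K^q)\to0$. Given the set $J$ of observations drawn from the second component, $b_\mu$ has mean $1-\mu'\psi(\mu-K\sum_{j\in J}Pe_j)$. This is $O(K^{-2})$ if $J$ is empty, and $O(K)$ for any $J$. For $J=\{j\}$ it is $O(1)$ if $Pe_j\neq Pe_1$, and at most $-cK$ if $Pe_j=Pe_1$. Since the last case includes $j=1$,
\[
B(f,\mu)\leq-c\eta K+O(K^{-2}+\eta+\eta^2K).
\]
This is negative for large $K$, because $\eta K^3\to\infty$ when $q<3$.

In case (b), fix $\mu\neq0$ and let $f$ be the mixture
\[
(1-\eta)\,\N(0,1)+\frac\eta n\sum_i\N\big(-(1-r)\mu_i,r^2\big),
\]
with $\eta$ so small that $d_q(f)<\varepsilon$ for all $r\in(0,1]$. Given the component labels, $M/r$ is Normal with covariance at least $P$, so $\|M/r\|^{-1}$ is bounded in $L^2$. Let $r\to0$. If some observation comes from the first component, then $\|M/r\|\to\infty$ in probability, because its leverage is positive. Otherwise $M$ has mean $\mu-(1-r)PS\mu$ for a selection matrix $S$. If $PS\mu\neq\mu$, again $\|M/r\|\to\infty$. If $PS\mu=\mu$, as for $S=\I$, then $M/r\sim\N(\mu,P)$. Consequently $rB(f,\mu)\to-c\,\mu'\psi(\mu)<0$.

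\medskip\noindent\emph{Step 2: The ratio of biases is constant on $\G$.}
Fix $\mu\in O$, $\beta,\gamma,\gamma_X$, and any $G\in\G$. Consider mixtures, with weights $p$, of $F_+$, $F_-$, $G$ and the laws $G_{\delta,\omega,g_j}$ from Lemma~\ref{lem:irr} (with $\delta=\omega=1$ in case (c)). Let $A(p)$ and $H(p)$ be the bias forms of $T$ and of 2SLS. Setting the first three weights to zero turns $H$ into $\delta$ times the form in the lemma, so $H$ is irreducible. The positive weights whose normalized mixture lies in $\G^\circ$ form an open convex set $\Omega$. By Step~1, $H$ takes both signs on $\Omega$. By \eqref{eq:hyp}, $A$ vanishes at each zero of $H$ in $\Omega$.

It follows that $H$ divides $A$. This is a local version of a standard sign-change criterion \citep[Section 4.5]{bcr}, and I include the argument. Choose linear coordinates $(p^*,y)$, with $y$ scalar, such that $H$ changes sign along a segment in $\Omega$ parallel to the $y$-axis. If $H$ did not divide $A$, the two would be coprime in $\R(p^*)[y]$ by Gauss's lemma. A polynomial combination of $A$ and $H$ would then be a non-zero polynomial in $p^*$ alone. Every nearby parallel segment contains a common zero of $A$ and $H$, so this polynomial would vanish on an open set, which is impossible.

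Since both forms have degree $n$, $A=\theta H$ for a scalar $\theta$. Evaluation at $F_+$ shows that $\theta$ does not depend on $G$. Thus
\begin{equation}\label{eq:prop}
\Bias T=\theta\,\Bias\tsls\quad\text{for all }G\in\G,
\end{equation}
where $\theta$ may depend on the parameters held fixed.

\medskip\noindent\emph{Step 3: The ratio is one.}
Fix $\mu\in O$, $\beta,\gamma,\gamma_X,\omega$ and $\delta\neq0$. For real $\alpha\neq0$, consider the parameter values
\[
\mu_\alpha=\alpha\mu,\quad\delta_\alpha=\delta/\alpha,\quad\beta_\alpha=\beta+\delta-\delta_\alpha,\quad\gamma_\alpha=\gamma+(\delta_\alpha-\delta)\gamma_X .
\]
Under \eqref{eq:cf}, the conditional law of $Y$ given $X$ does not depend on $\alpha$ or on the density of $V_i$. Neither, then, does
\[
\Delta(x)=\E[T-\tsls\mid X=x+w\gamma_X].
\]
Integrability under the density proportional to $(1+|v|)^{-q-2}$, which lies in $\D_q$, gives $\int|\Delta(x)|(1+\|x\|)^{-\nu}dx<\infty$ for $\nu=n(q+2)$.

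When $V_i\sim\N(0,\tau^2)$, the difference between the two biases is
\[
A_\tau(\alpha)=(2\pi\tau^2)^{-n/2}\int\Delta(x)\exp\Big(-\frac{\sum_i(x_i-\alpha\mu_i)^2}{2\tau^2}\Big)dx .
\]
This is an entire function of $\alpha$. So is $B_0(\alpha)=(\ell-2)m_0(\alpha t)$, and $B_0(0)=1$. Choose $c_0>0$ such that $|B_0|\geq1/2$ on the complex disc of radius $c_0$. The exponential in $A_\tau$ has modulus
\[
\exp\Big(-\frac{\|x-(\re\alpha)\mu\|^2}{2\tau^2}+\frac{(\operatorname{Im}\alpha)^2t^2}{2\tau^2}\Big).
\]
For $\tau\geq1$ and $|\alpha|\leq c_0\tau$, its product with $(1+\|x\|)^\nu$ is at most $C\tau^\nu$, with $C$ free of $x,\alpha,\tau$. Therefore
\[
k_\tau(\alpha)=\frac{A_\tau(\alpha)}{B_0(\alpha/\tau)}
\]
is holomorphic and bounded by $C\tau^\nu$ on the disc $|\alpha|<c_0\tau$.

For real $\alpha$ near one, $\alpha\mu\in O$, and 2SLS has bias $(\delta/\alpha)B_0(\alpha/\tau)$. So \eqref{eq:prop} gives $k_\tau(\alpha)=(\theta_\alpha-1)\delta/\alpha$, which does not depend on $\tau$. By the identity theorem, the functions $k_\tau$ for large $\tau$ are restrictions of a single entire function $k$, with $|k(\alpha)|\leq C(1+|\alpha|)^\nu$. By Liouville's theorem, $k$ is a polynomial.

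The identity $A_1=kB_0$ holds near $\alpha=1$, and hence everywhere. For each real $\alpha\neq0$ the corresponding Normal parameter value lies in $\M$, and $B_0(\alpha)>0$. Thus \eqref{eq:hyp} yields $|\alpha k(\alpha)|\leq(C_T+1)|\delta|$ on the real line. This forces $k=0$, so $\theta=1$ for every $\mu\in O$.

\medskip\noindent\emph{Step 4: Extension to all $\mu$.}
In cases (a) and (b), let the law of $V_i$ be a mixture $\sum_{j=1}^np_j\N(a_j,1)$. The data then follow a finite mixture of non-singular Normal laws whose means are affine in $\mu$. Since $T-\tsls$ is integrable for every $\mu$, its mean is real-analytic in $\mu$. It vanishes on $O$, and therefore everywhere.

Fix any $\mu$, and let $\bar\Delta(v)$ be the average of $\E[T-\tsls\mid V=v]$ over all permutations of $v$. The coefficient of $p_1\cdots p_n$ in the mean just considered shows that $\bar\Delta$ has mean zero under $\N(a,\I)$ for every $a\in\R^n$. By completeness, $\bar\Delta=0$ almost everywhere. The biases therefore agree under every law in $\G$.

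In case (c), the same argument applies to mixtures of the laws $\N(a_j,\I_2)$, with $T-\tsls$ averaged over permutations of the pairs $(U_i,V_i)$.
\end{proof}

\section*{Conclusion}

A uniform reduction of the bias of 2SLS is possible without Normality. For the designs considered here, a split-sample form of first-stage shrinkage achieves it near the Normal when the control function is linear and the density and third moment of the first-stage error are controlled. If any one of these restrictions is removed, no estimator achieves it, even on an arbitrarily small neighborhood. The results concern bias and say nothing about variance. I also do not give numerical values for the radius $\varepsilon$ or the threshold $\ell_0$ in Theorem~\ref{thm:dom}.

\end{document}
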